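# WHEN IS A MIXTURE OF DIRICHLET PRIORS BOTH EFFICIENT AND CONSISTENT FOR CENSORED DATA?

Claude

*Autonomous unpublished manuscript*

A mixture of Dirichlet priors centered on a parametric family is meant to give parametric accuracy when the family is right and to stay reliable when it is wrong. We determine when it does so, for a smooth identifiable family and independent censoring. Suppose first that the data are interval censored, with a finite mean number of visits and infinitely many possible visit times, and that the Dirichlet precision has an independent prior with tail function $\bar\pi$. At a member of the family, the posterior contracts at rate $n^{-1/2}$ in the supremum norm if and only if $\liminf\bar\pi(2x)/\bar\pi(x)>0$. It has the efficient parametric limit if and only if $\bar\pi(2x)/\bar\pi(x)\to1$. All these priors are consistent at continuous distributions satisfying an integrability condition. If a positive fraction of the lifetimes is observed exactly, no mixture has both properties: efficiency of the posterior at one point forces inconsistency at distributions arbitrarily near it. For right-censored data, under smoothness conditions, rounding the observations and using a very heavy tail removes the conflict. The posterior is then efficient on the family, and it matches the Kaplan–Meier estimator at grid points when the truth is separated from the family.

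**1. Introduction and summary.** A statistician who has censored lifetimes and a plausible family $H_\theta$ for their distribution $F$ would like two things. If the family is correct, the analysis should be as precise as a parametric one. If it is not, the analysis should still find the true $F$. With these aims, Doss (1994) studied the prior

$$(\theta,M)\sim\Lambda,\qquad F\mid\theta,M\sim\mathcal D_{MH_\theta},\tag{1.1}$$

where $\mathcal D_\alpha$ is the Dirichlet prior with parameter measure $\alpha$, and showed how to simulate from its posterior. He discussed consistency briefly and did not examine efficiency. We ask whether a single prior of the form (1.1) can achieve both aims. To our knowledge this has not been asked for censored data.

Given a complete sample, the posterior mean puts weight $M/(M+n)$ on the family. Efficiency therefore needs a posterior under which the precision $M$ is much larger than $n$. But unbounded precision is the source of the inconsistency found by Freedman and Diaconis (1983). The issue is whether the data drive $M$ upward when, and only when, the family is right.

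With interval-censored data this can be arranged, and we identify the independent priors on $M$ that do it (Theorem 1). The usual choices do not. A fixed $M$, or the gamma prior of Escobar and West (1995), fails even to give the parametric rate. An inverse gamma or half-Cauchy prior gives the rate but not efficiency. A Cauchy prior on $\log M$ gives both.

With a positive fraction of exact observations, however small, no $\Lambda$ works (Theorem 2). The absence of ties then favors large $M$ strongly enough to outweigh a moderate lack of fit. This covers ordinary right censoring. Since ties cause the difficulty, it is natural to round the data. Under smoothness conditions, and with a suitable prior, rounding achieves both aims for right-censored data at no first-order cost (Theorem 3).

For a single Dirichlet prior, Ghosal and van der Vaart (2007) give the rate $(\log n/n)^{1/3}$ under interval censoring, and Kim and Lee (2004) give a Kaplan–Meier limit under right censoring. Neither result reflects any gain from a correct family. For complete data, Carota and Parmigiani (1996) observed that Bayes factors against Dirichlet alternatives respond to ties rather than to fit; see Linero (2026) for a recent discussion of inconsistency. Closest to our question is the work of Wu, Weinstein, Salehi, Wang and Blei (2024). For complete data they obtain efficiency and robustness by mixing the parametric model with a nonparametric prior on densities, and they note that a Dirichlet component fails in this role. The priors (1.1) give the parametric model no mass, and the conditions in Theorem 1(i) and (ii) are necessary as well as sufficient. Our upper bound on the marginal likelihood combines tests with small-ball probabilities, an idea familiar from Ghosal, Lember and van der Vaart (2008).

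Section 2 contains definitions and a necessary condition for efficiency. Sections 3, 4 and 5 contain the three theorems, and Section 6 discusses their scope.

**2. Preliminaries.**

2.1. *The model and the two requirements.* The lifetimes $X_1,\dots,X_n$ are i.i.d. on $(0,\infty)$. Subject $i$ has a censoring pattern, consisting of a Borel set $O_i$ and a partition of its complement into finitely many Borel cells. The patterns are i.i.d. and independent of the lifetimes. We observe the set $A_i$, which is $\{X_i\}$ if $X_i\in O_i$ and is otherwise the cell containing $X_i$. For right censoring at $U_i$ we have $O_i=(0,U_i]$. For *interval censoring*, $O_i$ is empty and the cells are the right-closed intervals determined by finitely many visit times.

Knowing the pattern as well as $A_i$ does not change the posterior, so in proofs we regard the pair as the subject's record. Its law is $P_F$, and the likelihood is $L_n(F)$. We write $\Pi$ for the prior on $(\theta,M,F)$, $\Pi_n$ for the posterior and $\hat F_n$ for the posterior mean of $F$. The prior does not depend on $n$. The supremum norm is $\|\cdot\|$, the Kullback–Leibler divergence is $\mathrm{KL}$, and $c,C$ are positive constants that may change from line to line.

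Fix $\theta_0$ in the open parameter set $\Theta\subset R^d$, and put $F_0=H_{\theta_0}$ and $\rho=\min(1,|\theta-\theta_0|)$. Let $\mu$ be a probability measure on $(0,\infty)$ describing the times of interest, and let $\|\cdot\|_\mu$ be the norm of $L_1(\mu)$. We assume the following throughout.

(A1) Each $H_\theta$ has a positive density $h_\theta$ on $(0,\infty)$. The family is differentiable in quadratic mean at $\theta_0$ with score $\ell$, and $\mathrm{KL}(F_0,H_\theta)\to0$ as $\theta\to\theta_0$.

(A2) With $\ell(A)=E_{F_0}(\ell(X)\mid X\in A)$, the information $I=\mathrm{Var}_{F_0}\,\ell(A_1)$ is nonsingular.

(A3) The support of $\mu$ is infinite, and $\|H_\theta-F_0\|_\mu\ge c\rho$ for all $\theta$.

If $\dot H(t)=\int_0^t\ell\,dF_0$, then (A1) gives

$$\|H_\theta-F_0-(\theta-\theta_0)'\dot H\|=o(|\theta-\theta_0|).\tag{2.1}$$

Let $\Delta_n=n^{-1/2}\sum\ell(A_i)$ and $\hat\theta_n=\theta_0+n^{-1/2}I^{-1}\Delta_n$. Every regular efficient estimator equals $\hat\theta_n+o_P(n^{-1/2})$ under $F_0$. We use three notions.

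- The posterior is *efficient at* $\theta_0$ if, under $F_0$, the finite-dimensional posterior laws of $\sqrt n(F-H_{\hat\theta_n})$ converge weakly, in probability, to those of $\zeta'\dot H$, where $\zeta\sim N(0,I^{-1})$. This is the limit that a parametric Bayesian obtains.
- It has the *parametric rate at* $\theta_0$ if $\lim_{R\to\infty}\limsup_nE_{F_0}\Pi_n(\|F-F_0\|>R/\sqrt n)=0$.
- It is *consistent at* $F_1$ if $\Pi_n(\|F-F_1\|_\mu>\varepsilon)\to0$ in probability under $F_1$, for each $\varepsilon>0$. For continuous $F_1$ and $\mu$ of full support, this is weak consistency.

2.2. *Some properties of the Dirichlet prior.* If $F\sim\mathcal D_{MH}$, $\mu_1$ is a probability measure and $H(A)>0$, then

$$E\|F-H\|^2\le 8/(M+1),\tag{2.2}$$

$$P\Big(\Big|\int(F-H)\,d\mu_1\Big|\ge y\Big)\le2e^{-2(M+1)y^2},\tag{2.3}$$

$$E\log\{H(A)/F(A)\}\le1/\{MH(A)\}.\tag{2.4}$$

For (2.2) it suffices to take $H$ uniform on $[0,1]$. Apply Doob's inequality to the martingale $(F(t)-t)/(1-t)$ on $[0,1/2]$ and use symmetry. Marchal and Arbel (2017) prove that a Beta$(a,b)$ variable $B$ satisfies $Ee^{s(B-EB)}\le e^{s^2/\{8(a+b+1)\}}$ for all $s$, and (2.3) follows by Jensen's inequality. For (2.4), use $E\log F(A)=\psi(MH(A))-\psi(M)$ and $\log x-1/x\le\psi(x)\le\log x$, where $\psi$ is the digamma function.

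As in Doss's algorithm, we may adjoin imputed lifetimes $Y_i\in A_i$ to the posterior. Given $\theta$, $M$ and these values,

$$F\sim\mathcal D_{(M+n)\beta},\qquad\beta=\frac{MH_\theta+\sum\delta_{Y_i}}{M+n}.\tag{2.5}$$

Thus $\|\beta-H_\theta\|\le n/(M+n)$, and $E\|F-\beta\|^2\le8/n$.

LEMMA 1. *For any $\Lambda$ and any censoring, efficiency at $\theta_0$ implies that $M/n\to\infty$ and $\theta\to\theta_0$ in posterior probability under $F_0$.*

PROOF. Choose distinct $t_0,\dots,t_d$ and numbers $a_j$, not all zero, with $\sum a_j\dot H(t_j)=0$. Let $D=\sum a_jF(t_j)$. By efficiency there are statistics $D_n$ such that $\sqrt n(D-D_n)\to0$ in posterior probability.

Efficiency and (2.5) also give $\beta(t)\to F_0(t)$ for each $t$. By the central limit theorem for Dirichlet vectors, the law of $\sqrt{M+n}\,D$ under (2.5), once centered, converges to $N(0,\sigma^2)$. Here $\sigma^2>0$ is the $F_0$-variance of $\sum a_j1_{(0,t_j]}$. On $\{M\le Kn\}$, the conditional probability that $\sqrt n|D-D_n|\le\varepsilon$ is therefore at most $\varepsilon\sqrt{K+1}/\sigma+o_P(1)$. Taking $\varepsilon$ small shows that $\Pi_n(M\le Kn)\to0$.

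It follows that $H_\theta(t)\to F_0(t)$ for each $t$, and (A3) gives $\theta\to\theta_0$. □

**3. Interval-censored data.**

3.1. *The main result.* Let $\Lambda=\nu\times\pi$, where $\nu$ has a density that is positive and continuous at $\theta_0$. Write $\bar\pi(x)=\pi((x,\infty))$. Consider the conditions

$$\liminf_{x\to\infty}\bar\pi(2x)/\bar\pi(x)>0,\tag{3.1}$$

$$\lim_{x\to\infty}\bar\pi(2x)/\bar\pi(x)=1,\tag{3.2}$$

each of which is understood to include $\bar\pi>0$. They are known as dominated variation and slow variation.

THEOREM 1. *Suppose that the data are interval censored and that the number of visits is positive with finite mean. Let $\mu$ be the law of a time chosen at random from a subject's visits. Assume* (A1)–(A3), *and let $\Lambda=\nu\times\pi$ be as above.*

(i) *The posterior has the parametric rate at $\theta_0$ if and only if* (3.1) *holds. In that case $\|\hat F_n-F_0\|=O_P(n^{-1/2})$.*

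(ii) *The posterior is efficient at $\theta_0$ if and only if* (3.2) *holds. In that case $\|\hat F_n-H_{\hat\theta_n}\|=o_P(n^{-1/2})$.*

(iii) *For every $\pi$, the posterior is consistent at each continuous $F_1$ such that $E_{F_1}\{1/H_\theta(A_1)\}<\infty$ for a set of $\theta$ of positive $\nu$-measure.*

REMARKS.

1. If $\mu$ has infinite support, (A1)–(A3) hold at every $\theta_0$ for the exponential, Weibull and lognormal families.
2. Suppose that the visits lie in a compact subset of $(0,\infty)$ and that a subject's visits are at least a fixed distance apart. Then (iii) applies to every continuous $F_1$. This part is an application of Schwartz's (1965) theorem, included to show that (ii) does not come at the expense of consistency.

3.2. *Bounds on the marginal likelihood.* For use in Section 5, we allow the law of the visits to depend on $n$ in this subsection. We suppose that the mean number of cells is at most $k_n$ and that $\mathrm{Var}\,\ell(A_1)\to I$. We also suppose that there is a fixed countable family of averages $T(F)=\int F(t)\,\mu_T(dt)$, each $\mu_T$ a probability measure, with the following properties.

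(T1) For large $n$, each $T(F)$ has an unbiased estimator based on one record, with a bound that does not depend on $n$.

(T2) There are arbitrarily long lists of the $\mu_T$ that are carried by disjoint intervals.

(T3) A function of bounded variation on which every $T$ vanishes is zero $\mu$-a.e.

In Theorem 1, take the $\mu_T$ to be the normalized restrictions of $\mu$ to intervals $J$ with rational endpoints and $\mu(J)>0$. For (T1), use the fraction of the subject's visits $t$ for which $t\in J$ and $X\le t$, divided by $\mu(J)$.

For each $F_1$ and $\varepsilon>0$, there are finitely many $T$ and an $\eta>0$ such that

$$\max_T|T(F)-T(F_1)|<\eta\quad\text{implies}\quad\|F-F_1\|_\mu<\varepsilon.\tag{3.3}$$

Otherwise Helly's theorem would give a pointwise limit $F^*$ with $T(F^*-F_1)=0$ for all $T$ and $\|F^*-F_1\|_\mu\ge\varepsilon$, contrary to (T3).

Until the proof of Theorem 1(iii), the data come from $F_0$. For $w\ge0$ and an event $S$ concerning $(\theta,M,F)$, put

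$$Z_n(w;S)=\int_Sw\,\frac{L_n(F)}{L_n(F_0)}\,d\Pi ,$$

and omit $S$ when there is no restriction. Let $u=\sqrt n(\theta-\theta_0)$ and $g_n(u)=\exp(u'\Delta_n-u'Iu/2)$.

LEMMA 2. *Let $S_n\subset(x_n,\infty)$ with $\pi(S_n)>0$. Let $r_n(u)$ be the prior mean of $L_n(F)/L_n(F_0)$ given $u$ and $M\in S_n$.*

(a) *If $nk_n/x_n\to0$, then $\int_{|u|\le R}|r_n-g_n|\,du=o_P(1)$ for each $R$.*

(b) *If $nk_n/x_n$ is bounded, then $n^{-d/2}\pi(S_n)/Z_n(1;M\in S_n)=O_P(1)$.*

PROOF. Let $q_n(u)=L_n(H_\theta)/L_n(F_0)$. Local asymptotic normality survives censoring [Le Cam and Yang (1988)], and we recall why. Fix $u$, truncate $u'\ell$ at $n^{1/4}$, and center it to get $\phi_n$. The density $h_{\theta_0}(1+\phi_n/\sqrt n)$ is within $o(n^{-1/2})$ of $h_\theta$ in Hellinger distance. So $q_n(u)$ differs by $o(1)$ in $L_1$ from $\prod(1+\phi_n(A_i)/\sqrt n)$, where $\phi_n(A)$ is the conditional mean on $A$. These conditional means have uniformly integrable squares. Taylor's formula and Lindeberg's theorem give $q_n(u)-g_n(u)=o_P(1)$ and $\Delta_n\Rightarrow N(0,I)$. Since $q_n(u)$ and its weak limit both have mean 1, it is uniformly integrable. Restricting to bounded $\Delta_n$ and integrating over $u$, we get

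$$\int_{|u|\le R}|q_n-g_n|\,du=o_P(1).\tag{3.4}$$

Now multiply (2.4) by $H_\theta(A)$ and sum over cells. This shows that $\mathrm{KL}(P_{H_\theta},P_F)$ has mean at most $k_n/M$ under $\mathcal D_{MH_\theta}$. By convexity,

$$E\,[\,q_n(u)\log\{q_n(u)/r_n(u)\}]\le nk_n/x_n.\tag{3.5}$$

Pinsker's inequality and (3.4) prove (a).

For (b), let $\bar q_n$ and $\bar r_n$ be the averages over $|u|\le1$. Convexity and (3.5) give $E[\bar q_n\log^+(\bar q_n/\bar r_n)]\le nk_n/x_n+1$. By (3.4), $1/\bar q_n=O_P(1)$, and hence $1/\bar r_n=O_P(1)$. Finally, $Z_n(1;M\in S_n)\ge cn^{-d/2}\pi(S_n)\bar r_n$. □

The next lemma shows that a precision below $n$ is penalized by every power of $(M+1)/n$. Put

$$N=\min(M+1,n),\qquad W=1+\sqrt n\,\rho+\sqrt{M+n}\,\|F-H_\theta\|.$$

By (2.1), $\sqrt n\|F-F_0\|\le CW$.

LEMMA 3. *Given $b,\varepsilon>0$, there are constants $c,C$ and events $G_n$ of probability at least $1-\varepsilon$ such that, for large $n$ and all $(\theta,M)$,*

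$$E\Big[1_{G_n}\int W\frac{L_n(F)}{L_n(F_0)}\,\mathcal D_{MH_\theta}(dF)\Big]\le C(N/n)^{b+d/2}e^{-cN\rho^2}.\tag{3.6}$$

*Consequently, for every $S\subset(0,\infty)$,*

$$E[1_{G_n}Z_n(W;M\in S)]\le Cn^{-d/2}\int_S(N/n)^b\,d\pi.\tag{3.7}$$

PROOF. Choose finitely many $T$ so that $D(F)=\max_T|T(F)-T(F_0)|$ satisfies $D(H_\theta)\ge c\rho$ for all $\theta$. Near $\theta_0$ this is possible by (2.1), because (A3) and (T3) show that the linear forms $u\mapsto T(u'\dot H)$ have no common zero other than 0. Away from $\theta_0$ it is possible by (A3) and (3.3). Fix an integer $m\ge8b+4d+4$. Enlarge the collection to include $T_1,\dots,T_{3m+2}$, carried by disjoint intervals $J_1<\dots<J_{3m+2}$.

Let $G_n$ be the event that the sample mean of each estimator in (T1) is within $R_0/\sqrt n$ of $T(F_0)$. By Hoeffding's inequality, $G_n$ has the required probability for large $R_0$, and $P_F^n(G_n)\le Ce^{-cnD(F)^2}$ for every $F$. The left side of (3.6) is thus at most $C\int We^{-cnD^2}d\mathcal D_{MH_\theta}$. In the rest of the proof, $F\sim\mathcal D_{MH_\theta}$.

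By (2.3) and the lower bound on $D(H_\theta)$,

$$Ee^{-cnD^2}\le Ce^{-c'N\rho^2}.\tag{3.8}$$

We also claim that, for all $r>0$,

$$P(D\le r)\le C(r\sqrt{M+1})^m.\tag{3.9}$$

It is enough to consider small $r$. Let $B_0,\dots,B_m$ be the components of the complement of $J_3\cup J_6\cup\dots\cup J_{3m}$. If $D\le r$, then

$$F(B_j)\ge T_{3j+2}(F)-T_{3j+1}(F)\ge c_0>0,$$

because $F_0$ is strictly increasing.

Condition on the restriction of $F$ to $J_3\cup\dots\cup J_{3m}$. This fixes $\sigma=\sum F(B_j)$. The variables $V_j=F(B_j)/\sigma$ are Dirichlet with parameters $a_j=MH_\theta(B_j)$, and $T_{3j}(F)$ equals $\sigma(V_0+\dots+V_{j-1})$ plus a constant. So $D\le r$ confines $V$ to a set of volume at most $(2r/c_0)^m$, on which all $V_j\ge c_0$. On this set the Dirichlet density is at most

$$c_0^{-m-1}\frac{\Gamma(a)}{\prod\Gamma(a_j)}\prod(a_j/a)^{a_j}=c_0^{-m-1}\frac{\prod\chi(a_j)}{\chi(a)},$$

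where $a=\sum a_j$ and $\chi(x)=x^xe^{-x}/\Gamma(x)$. The function $\chi$ lies between two constant multiples of the increasing function $x/\sqrt{1+x}$. The density is therefore at most $CM^{m/2}$, which proves (3.9).

From (3.9), $Ee^{-cnD^2}\le C(N/n)^{m/2}$. From (2.2), $(EW^2)^{1/2}\le C\sqrt{n/N}(1+\sqrt N\rho)$. Apply the Cauchy–Schwarz inequality, and bound $Ee^{-cnD^2}$ by the geometric mean of its two estimates. The result is

$$E[We^{-cnD^2}]\le C(N/n)^{m/8-1/2}e^{-c''N\rho^2},$$

which gives (3.6). Since $\int e^{-cN\rho^2}d\nu\le CN^{-d/2}$, (3.7) follows. □

PROPOSITION 1. *If $k_n$ is bounded and* (3.1) *holds, the posterior mean of $\sqrt n\|F-F_0\|$ is $O_P(1)$. If* (3.2) *holds and $\bar\pi(nk_n)/\bar\pi(n)\to1$, the posterior is efficient and $\|\hat F_n-H_{\hat\theta_n}\|=o_P(n^{-1/2})$.*

PROOF. Let $z_n=n^{-d/2}\bar\pi(n)$. Iterating (3.1) gives an $a>0$ such that $\pi(M+1>x)\le C(n/x)^a\bar\pi(n)$ for $0<x\le n$. Take $b=a+1$ and sum over dyadic ranges of $M+1$ to get

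$$\int_{M+1\le\delta n}(N/n)^b\,d\pi\le C\delta\,\bar\pi(n),\qquad0<\delta\le1.\tag{3.10}$$

By (3.7), $Z_n(W)=O_P(z_n)$. If $k_n$ is bounded, Lemma 2(b) with $S_n=(n,\infty)$ gives $z_n/Z_n(1)=O_P(1)$. This proves the first assertion.

For the second, choose $x_n$ with $x_n/(nk_n)\to\infty$ and $\bar\pi(x_n)/\bar\pi(n)\to1$. We split the posterior into three regions.

On $\{M\le x_n\}$, use (3.7), (3.10) and the fact that $\pi(\delta n-1<M\le x_n)=o(\bar\pi(n))$ for each $\delta$. These give $Z_n(W;M\le x_n)=o_P(z_n)$.

On $\{M>x_n,\ |u|>R\}$, (3.6) shows that the contribution to $Z_n(W)/z_n$ tends to zero in probability as $n\to\infty$ and then $R\to\infty$.

On $\{M>x_n,\ |u|\le R\}$, Lemma 2(a) applies. The unnormalized posterior density of $u$, divided by $z_n$, is within $o_P(1)$ in $L_1$ of a fixed positive multiple of $g_n$. In this region we also have

$$\|\sqrt n(F-F_0)-u'\dot H\|\le\sqrt{n/x_n}\,W+o(1).$$

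Hence the posterior law of $u$ approaches $N(I^{-1}\Delta_n,I^{-1})$ in total variation, and $\sqrt n(F-F_0)-u'\dot H$ tends uniformly to zero in posterior probability. Because the bounds carry the weight $W$, we also get $\|\sqrt n(\hat F_n-F_0)-\Delta_n'I^{-1}\dot H\|=o_P(1)$. Now apply (2.1) at $\hat\theta_n$. □

3.3. *Necessity and consistency.* A small precision leaves $F$ free to move on short intervals, about which the visits give little information.

LEMMA 4. *In the setting of Theorem 1, for all $R,\eta>0$ there is a $\delta>0$ such that*

$$\limsup_nE\,\Pi_n(M\le\delta n,\ \|F-F_0\|\le R/\sqrt n)\le\eta.$$

PROOF. Cut $(0,\infty)$ into $1/\lambda$ right-closed intervals of $F_0$-probability $\lambda$. For such an interval $J$, let $\Gamma_J=\sum\min\{1,\lambda/F_0(A_i)\}^2$, the sum being over those $A_i$ that have an endpoint interior to $J$. Each $A_i$ enters at most two of these sums. So some nonrandom $J$ satisfies

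$$E\Gamma_J\le2n\lambda^2\omega(\lambda),\qquad\omega(\lambda)=E\sum_{\text{cells }A}\min\{F_0(A)/\lambda,\ \lambda/F_0(A)\}.$$

By dominated convergence, $\omega(\lambda)\to0$ as $\lambda\to0$.

Split $J$ at its $F_0$-median, and let $v$ be the fraction of $F(J)$ in the left half. Condition on $\theta$, on $M\le\delta n$, on $F$ outside $J$, and on the normalized restrictions of $F$ to the two halves. Then $F=F^v$ depends only on $v$. The conditional posterior density of $v$ is proportional to

$$e^{\varphi(v)}=v^{a_1-1}(1-v)^{a_2-1}\prod F^v(A_i),\qquad a_1+a_2\le\delta n.$$

Each $F^v(A_i)$ is affine and nonnegative on $[0,1]$. Its slope $s_i$ satisfies $|s_i|\le F(J)$, and $s_i=0$ unless $A_i$ has an endpoint interior to $J$.

Call $v_0$ admissible if $\|F^{v_0}-F_0\|\le R/\sqrt n$. For large $n$ this implies $0.4\le v_0\le0.6$ and $\lambda/2\le F(J)\le2\lambda$. It also implies $F^{v_0}(A_i)\ge F_0(A_i)/2$ whenever $F_0(A_i)\ge\lambda$. If $|v-v_0|\le0.2$, nonnegativity gives $F^v(A_i)\ge F^{v_0}(A_i)/2$ and $|s_i|/F^v(A_i)\le5$. Thus $|s_i|/F^v(A_i)\le8\min\{1,\lambda/F_0(A_i)\}$, and

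$$-\varphi''(v)\le\gamma,\qquad\text{where }\gamma=25+25\delta n+64\Gamma_J.$$

For $0\le y\le\gamma^{-1/2}$ it follows that $e^{\varphi(v_0+y)}+e^{\varphi(v_0-y)}\ge2e^{-1/2}e^{\varphi(v_0)}$. Integrating over $y$, we see that the conditional density at an admissible point is at most $\sqrt\gamma$. The admissible points lie in an interval of length $4R/(\lambda\sqrt n)$. The upper limit in the lemma is therefore at most $4R\{128\omega(\lambda)+25\delta/\lambda^2\}^{1/2}$. Choose $\lambda$ and then $\delta$. □

PROOF OF THEOREM 1. Proposition 1 gives sufficiency in (i) and (ii), together with the assertions about $\hat F_n$. For any $\pi$ and any $x_n$, (3.7) gives

$$Z_n(1;M>x_n)=O_P(n^{-d/2}\bar\pi(x_n)).\tag{3.11}$$

Suppose that the posterior has the parametric rate. By Lemma 4 there is a $\delta$ such that, for large $n$, $Z_n(1)\le2Z_n(1;M>\delta n)$ with probability at least $1/2$. In particular $\bar\pi>0$. Comparing (3.11) with Lemma 2(b) for $S_n=(\delta n/3,\infty)$ yields $\bar\pi(\delta n/3)\le C\bar\pi(\delta n)$. By monotonicity this implies (3.1).

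Suppose that the posterior is efficient. By Lemma 1, $\bar\pi>0$ and

$$Z_n(1;n<M\le3n)/Z_n(1;M>3n)=o_P(1).$$

Lemma 2(b) and (3.11) then give $\pi((n,3n])/\bar\pi(3n)\to0$, which implies (3.2).

For (iii) we use Schwartz's theorem: if $\Pi\{\mathrm{KL}(P_{F_1},P_F)<\varepsilon\}>0$ for every $\varepsilon$, then the posterior is consistent for the mean of each bounded function of a record. By (T1) and (3.3), we need only verify its hypothesis.

Fix $M$, a $\theta$ satisfying the integrability condition, and $\varepsilon\le1/2$. Separating the first $L$ terms of Sethuraman's (1994) series gives $F=(1-s)F'+sF''$, where $F''\sim\mathcal D_{MH_\theta}$ is independent of $(s,F')$. For any $\eta>0$ and large $L$, the event $\{\varepsilon/2\le s\le\varepsilon,\ \|F'-F_1\|\le\eta\}$ has positive probability. On it,

$$\log\frac{F_1(A_1)}{F(A_1)}\le\log\frac{F_1(A_1)}{(1-\varepsilon)(F_1(A_1)-2\eta)^++\varepsilon F''(A_1)/2}.$$

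The right side is at most $\log\{2/(\varepsilon F''(A_1))\}$, which is integrable over $(A_1,F'')$ by (2.4) and the hypothesis. As $\eta\downarrow0$, the right side decreases to a limit no larger than $-\log(1-\varepsilon)<2\varepsilon$. Its mean is thus below $2\varepsilon$ for small $\eta$. So $\mathrm{KL}(P_{F_1},P_F)<2\varepsilon$ with positive probability, and it remains to integrate over $(\theta,M)$. □

**4. Data containing exact observations.** We return to the general censoring of Section 2.1. The prior $\Lambda$ is now arbitrary, so $M$ may depend on $\theta$ in any way. Let $e(x)=P(x\in O_1)$ be the probability that a lifetime equal to $x$ is seen exactly.

THEOREM 2. *Assume* (A1)–(A3) *and $\int e\,dF_0>0$. Suppose that the posterior is efficient at $\theta_0$.*

(i) *Let $F_1$ have a bounded density with respect to $F_0$, with $\int e\,dF_1>0$. Then $\Pi_n(\|F-H_\theta\|>v)\to0$ in probability under $F_1$, for every*

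$$v>4\,\mathrm{KL}(F_1,F_0)\Big/\int e^2\,dF_1.$$

(ii) *Let $dF^s=(1+s\phi)\,dF_0$, where $\phi$ is bounded and $\int\phi\,dF_0=0$. Suppose that $\Phi(t)=\int_0^t\phi\,dF_0$ is not in the span of the components of $\dot H$ in $L_1(\mu)$. Then there is a $c>0$ such that, for every sufficiently small $s>0$,*

$$\Pi_n(\|F-F^s\|_\mu<cs)\to0\quad\text{in probability under }F^s.$$

*In particular, no prior* (1.1) *is both efficient at $\theta_0$ and consistent at all distributions with a bounded density with respect to $F_0$.*

PROOF. Let $Q_{\theta,M}$ be the law of the records when $F\sim\mathcal D_{MH_\theta}$. Under it the lifetimes follow the Pólya urn: $X_i$ is a fresh draw from $H_\theta$ with probability $M/(M+i-1)$, and otherwise copies a uniformly chosen predecessor.

The restriction of $Q_{\theta,M}$ to the event that no two exact observations coincide has a density $m_n(\theta,M)$ with respect to $P_{F_0}^n$. On this event the posterior of $(\theta,M)$ is proportional to $m_n\,d\Lambda$. Write $Z_n(S)=\int_Sm_n\,d\Lambda$, and $Z_n$ for the integral over the whole space. Keeping only the urn sequences in which every draw is fresh, we get

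$$m_n(\theta,M)\ge\exp(-n^2/M)\,L_n(H_\theta)/L_n(F_0).\tag{4.1}$$

We first show that efficiency forces a heavy tail. For a ball $B$ about $\theta_0$, put

$$p(x)=\Lambda(M>x,\ \theta\in B),\qquad\eta(B)=\sup_{\theta\in B}E_{F_0}|\log(dP_{H_\theta}/dP_{F_0})|.$$

Lemma 1 shows that $p>0$. The mean absolute log likelihood ratio is at most $\mathrm{KL}+\sqrt{2\,\mathrm{KL}}$, so (A1) gives $\eta(B)\to0$ as $B$ shrinks. By (4.1) and Jensen's inequality,

$$Z_n\ge p(Kn)\exp(-n/K-\xi_n).\tag{4.2}$$

Here $\xi_n$ is the sum of the $n$ absolute log likelihood ratios, averaged over $\Lambda(\cdot\mid M>Kn,\theta\in B)$. We have $E_{F_0}\xi_n\le n\eta(B)$ and $E_{F_1}\xi_n\le Cn\eta(B)$.

Take $\eta(B)\le1$ and $K\ge1$, and let $S=\{M>2Kn,\ \theta\in B\}$. Under $F_0$, each of the events $\xi_n\le4n$ and $Z_n(S)\le4p(2Kn)$ has probability at least $3/4$. By Lemma 1, $Z_n\le2Z_n(S)$ with probability tending to 1. For large $n$ the three events intersect, and (4.2) gives

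$$p(2Kn)\ge\exp(-6n)\,p(Kn).$$

Repeated doubling of $n$ yields $\liminf x^{-1}\log p(x)\ge-12/K$. Since $K$ is arbitrary, $\log p(x)=o(x)$. Now use (4.2) under $F_1$, with $K$ large and $B$ small, to conclude that

$$P_{F_1}^n\{Z_n\ge\exp(-\varepsilon n)\}\to1\quad\text{for each }\varepsilon>0.\tag{4.3}$$

We next bound the probability of seeing no ties. Fix $0<\gamma<\frac12\int e^2dF_1$. Let $G_n$ be the event that the exact observations are distinct and that $\sum e(X_i)\ge\gamma n$, the sum being over exact observations with $i\le n/2$. Under $F_1$ its probability tends to 1. Under $Q_{\theta,M}$, once this inequality holds, each later subject produces an observed tie with conditional probability at least $\gamma n/(M+n)$. Hence

$$Q_{\theta,M}(G_n)\le\exp\{-\gamma n^2/(2(M+n))\}.$$

For $S_v=\{n/(M+n)\ge v\}$ it follows that

$$E_{F_1}\big[1_{G_n}Z_n(S_v)L_n(F_0)/L_n(F_1)\big]\le\exp(-\gamma vn/2).$$

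Also, $n^{-1}\log\{L_n(F_1)/L_n(F_0)\}$ converges to a limit no larger than $\mathrm{KL}(F_1,F_0)$. With (4.3), this gives $\Pi_n(S_v)\to0$ whenever $\gamma v/2>\mathrm{KL}(F_1,F_0)$. Part (i) follows from (2.5).

For (ii), we have $\mathrm{KL}(F^s,F_0)=O(s^2)$. By (i), the posterior under $F^s$ concentrates within $O(s^2)$ of the family. It remains to show that $\inf_\theta\|F^s-H_\theta\|_\mu\ge2cs$ for some $c>0$ and all small $s$. If not, then $\|F^s-H_{\theta_s}\|_\mu=o(s)$ along a sequence $s\to0$. Condition (A3) gives $|\theta_s-\theta_0|=O(s)$, and (2.1) then puts $\Phi$ in the span of $\dot H$, a contradiction.

Suitable functions $\phi$ exist because $\mu$ has infinite support, so that the functions $\Phi$ span an infinite-dimensional subspace of $L_1(\mu)$. □

**5. Right-censored data after rounding.** Let the censoring time be $U=\min(U',\tau)$, where $U'$ has a Lipschitz hazard rate on $[0,\tau]$, and let $G(t)=P(U\ge t)$. Let $k$ be the power of 2 in $[n^{2/5},2n^{2/5})$. Put $\delta=\tau/k$, $s_j=j\delta$ and $B_j=(s_{j-1},s_j]$.

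We replace each observed death by the bin $B_j$ containing it, and each observed censoring time by the nearest $s_j$. Call the resulting sets $A_i^*$. In this section, $\Pi_n$ and $\hat F_n$ are computed from the likelihood $L_n(F)=\prod F(A_i^*)$.

THEOREM 3. *Assume* (A1)–(A3) *with $\mu$ uniform on $(0,\tau]$, and assume $\int_0^\tau\log h_\theta>-\infty$ for all $\theta$. Let $\Lambda=\nu\times\pi$ be as in Section 3, with $\bar\pi(x^2)/\bar\pi(x)\to1$. Let the true distribution $F_1$ have a Lipschitz density on $(0,\tau]$, with $F_1(\tau)<1$.*

(i) *If $F_1=F_0$, the posterior is efficient and $\|\hat F_n-H_{\hat\theta_n}\|=o_P(n^{-1/2})$. Here $I$ and $\hat\theta_n$ are those of the unrounded data.*

(ii) *If $\inf_\theta\|H_\theta-F_1\|_\mu>0$ and $t/\tau\in(0,1]$ is a dyadic rational, then $\sqrt n(\hat F_n(t)-F_1(t))\Rightarrow N(0,V(t))$, where*

$$V(t)=(1-F_1(t))^2\int_0^t\frac{dF_1}{(1-F_1)^2G}$$

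*is the asymptotic variance of the Kaplan–Meier estimator. The posterior law of $\sqrt n(F(t)-\hat F_n(t))$ converges weakly, in probability, to the same limit.*

The tail condition holds, for example, for $\bar\pi(x)=1/\log\log(x+e^e)$.

PROOF. We first compare the rounded sample with an interval-censored one. A rounded observation can be generated in stages $j=1,\dots,k$. A subject still present is withdrawn at $s_{j-1}$ with some probability, and if not withdrawn dies in $B_j$ with some probability $\lambda_j^*$. Define the *ideal law* by keeping the withdrawal probabilities and replacing $\lambda_j^*$ by $\lambda_j=F_1(B_j)/(1-F_1(s_{j-1}))$. This is interval censoring of $F_1$, with visits at an independent initial segment of $s_1,\dots,s_k$.

Condition on $\min(X,U)>s_{j-1}$. Let $f$ be the conditional density of $X-s_{j-1}$, and let $g$ be the censoring hazard at $s_{j-1}$. The probability of being at risk in $B_j$ after rounding is $1-g\delta/2+O(\delta^2)$. The probability of an observed death in $B_j$ is

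$$\lambda_j(1-g\delta/2)-g\int_0^\delta(y-\delta/2)f(y)\,dy+O(\delta^2\lambda_j).$$

The integral is both $O(\delta^3)$ and $O(\delta\lambda_j)$, and $\lambda_j=O(\delta)$. So $(\lambda_j^*-\lambda_j)^2=O(\delta^4\lambda_j)$; this is the cancellation behind the actuarial life-table correction. Summing over stages, the divergence of the actual law of $A_1^*$ from the ideal law is $O(k^{-3})=o(1/n)$. The two laws of the whole sample are therefore $o(1)$ apart in total variation, and we may work with either.

Under the ideal law, the probability that all $k$ visits are scheduled stays bounded away from zero, since this is true of the probability that $A_1^*=(\tau,\infty)$. Hence (T1)–(T3) hold for the evaluations $T(F)=F(t)$ with $t/\tau$ dyadic.

For (i), note that $\ell(A_1^*)\to\ell(A_1)$ in $L_2$ under the actual law. This follows from martingale convergence for deaths, and from continuity of $t\mapsto\ell((t,\infty))$ for censored observations. The squares of $\ell(A_1^*)$ are uniformly integrable under both laws, so its ideal variance tends to $I$. Proposition 1 now applies with $k_n=k+1$ and with $\Delta_n^*=n^{-1/2}\sum\ell(A_i^*)$ in place of $\Delta_n$.

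The ideal mean of $\ell(A_1^*)$ is zero, and the two laws are $O(k^{-3/2})$ apart in Hellinger distance. Its actual mean is thus $O(k^{-3/2})=o(n^{-1/2})$. It follows that $\Delta_n^*-\Delta_n\to0$ in $L_2$, which proves (i).

For (ii), we first show that the posterior keeps $M$ below $\sqrt n$. Let $B_{k+1}=(\tau,\infty)$ and $\alpha_j=MH_\theta(B_j)$, and let $(a)_m$ denote the rising factorial. For counts $n_j$ with sum $n$, and $M\le n$,

$$\int\prod F(B_j)^{n_j}\,d\mathcal D_{MH_\theta}=\frac{\prod(\alpha_j)_{n_j}}{(M)_n}\ge(en)^{-M}\prod_j\frac{\alpha_j}{n}\ \prod_jF_1(B_j)^{n_j}.$$

Here we used $(\alpha_j)_{n_j}\ge n_j!\,\alpha_j/n$, the bound $(M)_n\le n!\,(en)^M$, and the fact that a multinomial probability is at most 1. The likelihood is a sum of such monomials. By Jensen's inequality and the assumption on $\log h_\theta$, we have $\sum\log\alpha_j\ge-Ck\log n$ on a fixed set of positive $\Lambda$-measure. Hence

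$$\int L_n(F)\,d\Pi\ge L_n(F_1)\exp(-Ck\log n).\tag{5.1}$$

By (3.3), there are finitely many $T$ and an $\eta>0$ with $\max_T|T(H_\theta)-T(F_1)|\ge3\eta$ for all $\theta$. Consider the event that the sample estimates of these $T$ are all within $\eta$ of $T(F_1)$. Its ideal probability under $F_1$ tends to 1. By (2.3) and Hoeffding's inequality, its probability when $F\sim\mathcal D_{MH_\theta}$ is at most $C\exp\{-c\min(M,n)\}$. Combining this with (5.1), we find that, with probability tending to 1,

$$\Pi_n(M>n^{9/20})\le\exp(-cn^{9/20}).\tag{5.2}$$

Let $y_j$ and $d_j$ be the numbers at risk and dying in $B_j$. In the following sums and products, $j$ runs over the bins in $(0,t]$. Put $\tilde S=\prod(1-d_j/y_j)$. By the Glivenko–Cantelli theorem, $\max d_j/n\to0$, the $y_j/n$ approach $(1-F_1(s_j))G(s_j)$ uniformly, and

$$n\sum d_j/y_j^2\to\sigma^2=V(t)/(1-F_1(t))^2.$$

Given $(\theta,M)$ and the data, $1-F(t)$ is a product of independent Beta$(b_j,a_j)$ variables, where

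$$a_j=d_j+\alpha_j,\qquad b_j=y_j-d_j+M(1-H_\theta(s_j)).$$

The logarithm of the $j$th factor has $r$th cumulant $\psi^{(r-1)}(b_j)-\psi^{(r-1)}(a_j+b_j)$. Uniformly in $\theta$ and in $M\le n^{9/20}$, the means therefore sum to $\log\tilde S+O((M+1)/n)$, the variances to $(\sigma^2+o_P(1))/n$, and the fourth central moments to $o_P(n^{-2})$. Lyapunov's theorem and the delta method give the posterior limit $N(0,V(t))$ for $\sqrt n(F(t)-1+\tilde S)$. Moreover, $\prod b_j/(a_j+b_j)=\tilde S+O(M/n)$, so (5.2) gives $\hat F_n(t)=1-\tilde S+o_P(n^{-1/2})$.

Finally, under the ideal law $d_j$ is binomial$(y_j,\lambda_j)$ given $y_j$ and the earlier stages. Thus

$$\sqrt n\log\frac{\tilde S}{1-F_1(t)}=-\sqrt n\sum\frac{d_j/y_j-\lambda_j}{1-\lambda_j}+o_P(1).$$

The terms on the right are martingale differences. The sum of their conditional variances tends to $\sigma^2$, and the sum of their conditional fourth moments tends to zero. The martingale central limit theorem completes the proof. □

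**6. Remarks on the scope of the results.** The priors in Theorems 1 and 3 need no new computational method. In the algorithm of Doss (1994), the draw of $\theta$ is accompanied by a draw of $M$ from the law proportional to $M^r\Gamma(M)\pi(dM)/\Gamma(M+n)$, where $r$ is the number of distinct imputed lifetimes. We make no claim about the speed of the resulting chain.

All our limits hold for a fixed true distribution. As with Hodges' estimator, uniformity should not be expected over alternatives at distance of order $n^{-1/2}$ from the family.

The positive results cover both the posterior and its mean. The necessity statements in Theorem 1, and the hypothesis of Theorem 2, concern the posterior distribution. We have not proved versions of them that assume only the rate or the efficiency of $\hat F_n$.
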